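# NECESSARY CONDITIONS FOR A MINIMAX IN REGULAR NONCONCAVE PROBLEMS WITH COUPLED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local minimax points of $C^1$ problems with coupled constraints in Banach spaces, under Robinson's regularity condition. Suppose that the loss of the maximizing player at nearby feasible points is at least a fraction $\theta$ of the complementarity slack, for each multiplier. Concavity gives $\theta=1$. We prove that $\theta>1/2$ already forces every inner multiplier to satisfy the outer stationarity equation, and that $1/2$ is sharp. For any $\theta>0$, if the constraints are jointly convex, the response is continuous and the objective is concave in all but $k$ variables, then the stationary multipliers have codimension at most $k$ among all multipliers. This bound is attained. We also prove a spectral refinement, and a version for nonconvex $C^2$ constraints with finitely many inner variables under a second-order sufficient condition.

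This note concerns minimax problems in which the feasible set of the maximizing player depends on the move of the minimizing player. Sotskov [1, Theorem 1] treated a concave inner problem with a unique stable solution. When that problem is regular, he showed that the Lagrangian is stationary in the outer variable for *every* inner Lagrange multiplier. We determine how much of this rule survives without concavity. Theorem 1 gives a sharp threshold for the whole rule. Theorems 2 and 3 use the Borsuk–Ulam theorem to bound the number of independent ways in which it can fail below the threshold.

The rule for every multiplier follows whenever the directional derivative of the optimal value is a minimum over all multipliers. Such formulas are known for concave problems [2], for Lipschitz stable solutions, and under strong second-order conditions on individual multipliers [3, Ch. 4]. For general nonconcave problems, the estimates of [4, 5] and the optimality conditions of [6, 7] give conclusions about *some* multipliers. The same is true of the recent minimax conditions of Guo, Ye and Zhang [8, Theorem 4.7 and Corollary 4.1] and of Ma and Ye [9]. The existence of one stationary multiplier is the case $\theta=0$ of Theorem 1 below. To our knowledge, the threshold and the codimension bounds are new. The Borsuk–Ulam theorem was applied to optimal value functions, for a different purpose, in [10].

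**Problem (1).** Let $Y,X,W$ be real Banach spaces and let $C\subset W$ be closed and convex. Let $\psi:Y\times X\to\mathbb R$ and $F:Y\times X\to W$ be continuously Fréchet differentiable. Consider

$$\min_{y}\ \max_{x\in\mathfrak M(y)}\psi(y,x),\qquad \mathfrak M(y)=\{x\mid F(y,x)\in C\}.\tag{1}$$

We place the point under study at the origin and normalize $\psi(0,0)=0$, $F(0,0)=0\in C$. Derivatives are taken at the origin.

Two assumptions hold throughout. The first is Robinson's regularity condition

$$0\in\operatorname{int}(F'_xX-C).\tag{2}$$

The second is that the origin is a local minimax point in the following sense. The point $x=0$ is a local maximizer of $\psi(0,\cdot)$ on $\mathfrak M(0)$, and for all small $y\ne0$ there is a *response* $P(y)\in\mathfrak M(y)$ such that

$$P(y)\to0,\qquad \psi(y,P(y))\ge-o(\|y\|)\qquad\text{as }y\to0.\tag{3}$$

This includes the stable minimax points of [1] and the local minimax points of [11, 12]. The response need not be a maximizer.

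Introduce the Lagrangian, the set of inner multipliers and their outer gradients:

$$\ell_\lambda=\psi-\langle\lambda,F\rangle,\qquad \Lambda=\{\lambda\in W^*\mid \lambda\le0\text{ on }C,\ \psi'_x=\lambda F'_x\},$$

$$\xi_\lambda=\psi'_y-\lambda F'_y,\qquad D=\{\xi_\lambda\mid\lambda\in\Lambda\},\qquad \sigma(d)=\max_{\xi\in D}\langle\xi,d\rangle .$$

Call $\lambda\in\Lambda$ *stationary* if $\xi_\lambda=0$, and call

$$\delta=\dim\operatorname{span}D$$

the *defect*. Sotskov's rule says that $\delta=0$. If $\delta$ is finite, then $\delta$ scalar equations single out the stationary multipliers in $\Lambda$, whatever the dimension of $Y$.

We use three standard consequences of (2) and local maximality [3, Theorems 2.87 and 3.9, and §4.3]. First, $\Lambda$ is nonempty, convex and weak* compact, and hence so is $D$. Second, near the origin,

$$\operatorname{dist}(x,\mathfrak M(y))\le \mathrm{const}\cdot\operatorname{dist}(F(y,x),C).\tag{4}$$

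Third, if $T_C$ is the closure of $\mathbb R_+C$, then for every $d\in Y$

$$\sup\{\psi'(-d,e)\mid e\in X,\ F'(-d,e)\in T_C\}=-\sigma(d).\tag{5}$$

We also use the following expansion without comment. If $u_n,u_n'\to0$ and $\|u_n-u_n'\|=O(t_n)$, then any $C^1$ map $f$ satisfies $f(u_n)-f(u_n')=f'(0)(u_n-u_n')+o(t_n)$.

Concavity will be replaced by the following condition, where $0\le\theta\le1$: for some neighborhood $V$ of zero,

$$\psi(0,x)\le\theta\,\langle\lambda,F(0,x)\rangle\qquad\text{for all }x\in\mathfrak M(0)\cap V,\ \lambda\in\Lambda.\tag{$A_\theta$}$$

For constraints $f_i\le0$, it says that the loss $-\psi(0,x)$ is at least $\theta\sum_i\lambda_i|f_i(0,x)|$. The condition weakens as $\theta$ decreases, and $(A_0)$ is just local maximality. If each $\ell_\lambda(0,\cdot)$ is concave, then $\ell_\lambda(0,x)\le0$, which gives $(A_1)$.

More generally, suppose that a function $g$ and a number $\mu\ge0$ satisfy

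$$\psi(0,x)\le-g(x),\qquad \ell_\lambda(0,x)\le\mu g(x)\qquad\text{for all }x\in\mathfrak M(0)\cap V,\ \lambda\in\Lambda.\tag{6}$$

Adding $\mu$ times the first inequality to the second gives $(A_\theta)$ with $\theta=1/(1+\mu)$. In particular, some $\theta>0$ is available whenever the data have locally Lipschitz derivatives and the quadratic growth condition $\psi(0,x)\le-c\|x\|^2$, $c>0$, holds on $\mathfrak M(0)$ near zero.

**Assertion 1.** *Let $(A_\theta)$ hold. Let $y_n=t_nd_n$ with $t_n\downarrow0$ and $d_n\to d$, and let $x_n\in\mathfrak M(y_n)$ tend to zero. Then for every $\lambda\in\Lambda$*

$$\limsup_{n\to\infty}\frac{\psi(y_n,x_n)}{t_n}\le\theta\langle\xi_\lambda,d\rangle+(1-\theta)\sigma(d).\tag{7}$$

For $\theta=0$ this is the classical estimate of [4, 5], and we use the classical device of moving $x_n$ back into $\mathfrak M(0)$. Condition (3) is not needed here.

*Proof.* Take $e\in X$ with $v=F'(-d,e)\in T_C$, and put $\beta=-\psi'(-d,e)$. Since $\ell_\lambda'=(\xi_\lambda,0)$, we have $\langle\lambda,v\rangle=\langle\xi_\lambda,d\rangle-\beta$.

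The points $c_n=F(y_n,x_n)\in C$ tend to zero, and $\operatorname{dist}(c_n+t_nv,C)=o(t_n)$. Indeed, if $v=ac$ with $a\ge0$ and $c\in C$, compare $c_n+t_nv$ with $(1-at_n)c_n+at_nc\in C$. A general $v\in T_C$ is a limit of such vectors.

Now $F(0,x_n+t_ne)=c_n+t_nv+o(t_n)$. By (4), there are points $\tilde x_n=x_n+t_ne+o(t_n)$ in $\mathfrak M(0)$. They satisfy

$$\psi(0,\tilde x_n)=\psi(y_n,x_n)-t_n\beta+o(t_n),\qquad \langle\lambda,F(0,\tilde x_n)\rangle\le t_n\langle\lambda,v\rangle+o(t_n),$$

where we used $\langle\lambda,c_n\rangle\le0$. Condition $(A_\theta)$ at $\tilde x_n$ therefore bounds the left side of (7) by $\theta\langle\xi_\lambda,d\rangle+(1-\theta)\beta$. By (5), the infimum of $\beta$ over all admissible $e$ is $\sigma(d)$. ∎

**Theorem 1.** *Let the origin be a local minimax point of (1) satisfying (2) and $(A_\theta)$. Then:*

*a) for every $\lambda\in\Lambda$ there is $\lambda'\in\Lambda$ such that $\theta\lambda+(1-\theta)\lambda'$ is stationary;*

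*b) if $\theta>1/2$, every $\lambda\in\Lambda$ is stationary.*

*Proof.* Apply (7) with $x_n=P(t_nd)$. By (3), the convex weak* compact set $\theta\xi_\lambda+(1-\theta)D$ has a nonnegative support function on $Y$. By separation it contains zero, which proves a).

Put $M=\sup_{\xi\in D}\|\xi\|<\infty$. Part a) gives $\theta M\le(1-\theta)M$, so $M=0$ when $\theta>1/2$. ∎

**Remark 1.** The constraints of [1] are $H(y,x)=0$ and $(y,x)\in G=\{\max_\alpha f_\alpha\le0\}$, with $f_\alpha$ convex and $H'_x$ onto. They take the form (1) with $F=(y,x,H)$ and $C=G\times\{0\}$. In the notation of [1], the Slater condition $K(0)\ne\emptyset$ implies (2). The multipliers are $\lambda=(-w_1,-z^*)$, where $w_2=z^*H'$, and $\xi_\lambda=\psi'_y+y_1^*+y_2^*$. Linearity of $H$ and concavity of $\psi$ in $x$ give $(A_1)$. Thus the regular case of [1, Theorem 1] is contained in the case $\theta=1$ above.

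In the remaining case, [1] requires the linearized fibre to be $\{0\}$ and already remarks that concavity is then superfluous. We do not return to that case.

**Remark 2.** Let $\theta>0$ and $\dim\Lambda<\infty$. Taking $\lambda$ in the relative interior of $\Lambda$ in a), we obtain a stationary multiplier in that relative interior. Hence the stationary multipliers form a convex set of dimension exactly $\dim\Lambda-\delta$.

Part b) does not rest on a saddle point of the Lagrangian. Take $x=(z,s)\in\mathbb R^4\times\mathbb R$, the objective $\psi(0,x)=|z|^2-s$, and the matrix constraint $3zz^{T}-sI\preceq0$ at $y=0$. The multipliers are the positive semidefinite matrices of trace one, and $(A_{2/3})$ holds because $s\ge3|z|^2$. Yet each form $\ell_\lambda(0,x)=|z|^2-3z^T\lambda z$ has positive trace, so none has a local maximum at zero.

We turn to $\theta\le1/2$. First suppose that $F(0,\cdot)$ is linear, as it is in Theorem 1 of [1]. This covers every closed convex constraint $(y,x)\in G$. All the functions $\ell_\lambda(0,\cdot)$ then coincide with

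$$R(x)=\psi(0,x)-\psi'_xx.$$

We call the response *continuous* if it is continuous on a punctured neighborhood of zero, from the norm topology of $Y$ to the weak topology of $X$.

**Theorem 2.** *Let the origin be a local minimax point of (1) satisfying (2), with a continuous response, and let $F(0,\cdot)$ be linear. Let $N\subset X$ be a closed subspace of finite codimension $k$. Suppose that a $C^1$ function $g$ with $g(0)=0$, $g'(0)=0$, numbers $\mu,\kappa\ge0$, and a ball $V$ about zero satisfy:*

*a) $\psi(0,x)\le-g(x)$ and $R(x)\le\mu g(x)$ for $x\in\mathfrak M(0)\cap V$;*

*b) $R-\kappa g$ is concave on every segment in $V$ parallel to $N$;*

*c) $\mu\kappa<1$.*

*Then $\delta\le k$.*

*Proof.* Condition a) is (6). By Theorem 1, $0\in D$, so $\sigma\ge0$. If $\mu<1$, the same theorem gives $\delta=0$. We may therefore assume $\kappa<1\le\mu$.

It suffices to show that every $(k+1)$-dimensional subspace $E\subset Y$ contains a nonzero vector annihilated by $D$. Indeed, if $D$ contained $k+1$ independent functionals, a biorthogonal system of vectors would span a subspace with no such vector.

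Let $U:X\to\mathbb R^k$ be continuous and linear with kernel $N$, and let $t_n\downarrow0$. Apply the Borsuk–Ulam theorem [13, §2.B] to the continuous map $d\mapsto UP(t_nd)$ on the unit sphere of $E$. It gives unit vectors $d_n$ such that, for $y_n=t_nd_n$ and $x_n^\pm=P(\pm y_n)$,

$$x_n^+-x_n^-\in N.$$

Pass to a subsequence with $d_n\to d$, and put

$$\omega=\frac{\sigma(d)+\sigma(-d)}2,\qquad p_n=\frac{x_n^++x_n^-}2,\qquad J_n=\frac{R(x_n^+)+R(x_n^-)}2-R(p_n).$$

We shall show that $\omega=0$.

For each $\lambda\in\Lambda$, feasibility and (3) give

$$-o(t_n)\le\psi(\pm y_n,x_n^\pm)\le\ell_\lambda(\pm y_n,x_n^\pm)=R(x_n^\pm)\pm t_n\langle\xi_\lambda,d\rangle+o(t_n).$$

For each sign choose $\lambda$ with $\pm\langle\xi_\lambda,d\rangle=-\sigma(\mp d)$. Averaging the two inequalities yields

$$t_n\omega\le R(p_n)+J_n+o(t_n).\tag{8}$$

The objective $\psi+g$ has the same sets $\Lambda$ and $D$ as $\psi$. By a), it still has a local maximum at zero on $\mathfrak M(0)$. Assertion 1 with $\theta=0$, applied to $\psi+g$ and combined with (3), gives $g(x_n^\pm)\le t_n\sigma(\pm d)+o(t_n)$. Using b) on the segment $[x_n^-,x_n^+]$, we obtain

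$$J_n+\kappa g(p_n)\le\kappa\,\frac{g(x_n^+)+g(x_n^-)}2\le\kappa t_n\omega+o(t_n).\tag{9}$$

At the midpoint, the first-order terms in $\pm y_n$ cancel:

$$F(0,p_n)=\tfrac12\big[F(y_n,x_n^+)+F(-y_n,x_n^-)\big]+o(t_n),$$

$$\psi(0,p_n)+J_n=\tfrac12\big[\psi(y_n,x_n^+)+\psi(-y_n,x_n^-)\big]+o(t_n)\ge-o(t_n).$$

By convexity of $C$ and (4), the point $p_n$ lies within $o(t_n)$ of $\mathfrak M(0)$. So both inequalities in a) hold at $p_n$ up to $o(t_n)$, and

$$g(p_n)\le J_n+o(t_n),\qquad R(p_n)\le\mu g(p_n)+o(t_n).\tag{10}$$

Combining (8)–(10), we find

$$\begin{aligned}(1+\kappa)t_n\omega&\le(1+\kappa)\big(\mu g(p_n)+J_n\big)+o(t_n)\\&=(\mu-\kappa)\big(g(p_n)-J_n\big)+(1+\mu)\big(J_n+\kappa g(p_n)\big)+o(t_n)\\&\le(1+\mu)\kappa\,t_n\omega+o(t_n).\end{aligned}$$

Hence $(1-\mu\kappa)\omega\le0$. Thus $\sigma(d)=\sigma(-d)=0$, and $D$ annihilates $d$. ∎

To state the main special cases, let $q,g$ be continuous nonnegative quadratic forms. For $j\ge1$ define

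$$\mu_j=\inf\{\kappa\ge0\mid q\le\kappa g\text{ on some closed subspace of codimension}<j\}.$$

In finite dimensions with $g$ positive definite, these are the eigenvalues of $q$ relative to $g$ in decreasing order, followed by zeros. When $\mu_1<\infty$, put

$$\nu=\#\{j\ge1\mid\mu_1\mu_j\ge1\}.\tag{11}$$

If $\nu$ is finite, then $\mu_1\mu_{\nu+1}<1$. So there are $\kappa\ge0$ and a closed subspace $N$ such that

$$\operatorname{codim}N\le\nu,\qquad q\le\kappa g\ \text{ on }N,\qquad\mu_1\kappa<1.\tag{12}$$

**Corollary.** *Let the origin be a local minimax point of (1) satisfying (2), with a continuous response, and let $F(0,\cdot)$ be linear.*

*a) Suppose that $(A_\theta)$ holds for some $\theta>0$ and that, near zero, $\psi(0,\cdot)$ is concave on segments parallel to a closed subspace of codimension $k$. Then $\delta\le k$.*

*b) Suppose that $\psi(0,\cdot)-q$ is concave near zero, that $\psi(0,\cdot)\le-g$ on $\mathfrak M(0)$ near zero, and that $\mu_1<\infty$. Then $\delta\le\nu$. In particular, the defect is finite if $\mu_j\to0$.*

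*Proof.* For a), we may assume $\theta<1$. Put $\mu=1/\theta-1$. Then $(A_\theta)$ reads $\mu\psi(0,x)+R(x)\le0$, so Theorem 2 applies with $g=R/\mu$ and $\kappa=0$.

For b), we may assume $\nu<\infty$. Concavity gives $R\le q\le\mu_1g$ near zero. With $\kappa,N$ from (12), the function $R-\kappa g=(R-q)+(q-\kappa g)$ is concave on segments parallel to $N$. Apply Theorem 2 with $\mu=\mu_1$. ∎

**Remark 3.** If $\dim X<\infty$, continuity of the response follows from the hypotheses of [1] that $P(y)$ is the unique maximizer and tends to zero. Indeed, fix a small $y$ and let $y_n\to y$. By (4), $P(y)$ is a limit of points of $\mathfrak M(y_n)$. Every cluster point of the bounded sequence $P(y_n)$ is therefore a maximizer for $y$, and so equals $P(y)$.

Now allow $F$ to be nonlinear in $x$. For $C^2$ data put

$$\Gamma=\{h\in X\mid F'_xh\in T_C,\ \psi'_xh\ge0\},\qquad X_0=\operatorname{span}\Gamma,\qquad Q_\lambda(h)=\tfrac12(\ell_\lambda)''_{xx}(h,h).$$

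Thus $\Gamma$ is the critical cone of the inner problem.

**Theorem 3.** *Let $\dim X<\infty$ and let $\psi,F$ be $C^2$. Let the origin be a local minimax point of (1) satisfying (2), with a continuous response. Let $q$ be a nonnegative and $g$ a positive definite quadratic form on $X_0$ such that*

$$Q_\lambda\le q\ \text{ on }X_0\text{ for all }\lambda\in\Lambda,\qquad \min_{\lambda\in\Lambda}Q_\lambda\le-g\ \text{ on }\Gamma.\tag{13}$$

*Define $\nu$ by (11) on $X_0$. Then $\delta\le\nu$. If $\Gamma$ is a subspace, then $\delta\le\max(\nu-1,0)$; in this case every multiplier is stationary as soon as $\mu_1\mu_2<1$.*

Forms satisfying (13) exist whenever the second-order sufficient condition $\min_\lambda Q_\lambda(h)<0$ holds on $\Gamma\setminus\{0\}$. The proof starts with the square-root scaling of Gauvin and Janin [14]; see also [3, Ch. 4].

*Proof.* Let $t_n\downarrow0$, let unit vectors $d_n$ tend to $d$, and put $x_n=P(t_nd_n)$. For every $\lambda\in\Lambda$,

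$$-o(t_n)\le\ell_\lambda(t_nd_n,x_n)=t_n\langle\xi_\lambda,d\rangle+Q_\lambda(x_n)+o(t_n+|x_n|^2).\tag{14}$$

If $\sqrt{t_n}\le\rho_n\to0$ and $x_n/\rho_n\to h$, then $h\in\Gamma$. To see this, divide the relations $F(t_nd_n,x_n)\in T_C$ and $\psi(t_nd_n,x_n)\ge-o(t_n)$ by $\rho_n$.

Suppose that $|x_n|^2/t_n$ is unbounded. Taking $\rho_n=|x_n|$ on a subsequence, we obtain from (14) a unit vector $h\in\Gamma$ with $Q_\lambda(h)\ge0$ for all $\lambda$. This contradicts (13). Thus $x_n/\sqrt{t_n}$ is bounded.

The same applies to $-d_n$. Along a subsequence, $P(\pm t_nd_n)/\sqrt{t_n}\to h^\pm\in\Gamma$, and

$$\pm\langle\xi_\lambda,d\rangle+Q_\lambda(h^\pm)\ge0\qquad\text{for all }\lambda\in\Lambda.\tag{15}$$

In particular, $Q_\lambda(h^+)+Q_\lambda(h^-)\ge0$, and $D$ annihilates $d$ if $h^+=h^-=0$. We shall use the following consequence of (13):

$$a\in\Gamma,\quad b\in X_0,\quad Q_\lambda(a)+Q_\lambda(b)\ge0\text{ for all }\lambda\quad\Longrightarrow\quad g(a)\le q(b).\tag{16}$$

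Take $\kappa$ and $N\subset X_0$ from (12), and a linear map $U:X\to\mathbb R^\nu$ with $X_0\cap\ker U=N$. Let $E\subset Y$ have dimension $\nu+1$. As in Theorem 2, choose $d_n\in E$ with $UP(t_nd_n)=UP(-t_nd_n)$. Then

$$p=\tfrac12(h^++h^-)\in\Gamma,\qquad r=\tfrac12(h^+-h^-)\in N.$$

By the parallelogram identity, (16) applies to $(p,r)$ as well as to $(h^+,h^-)$ and $(h^-,h^+)$. It gives

$$g(p)\le q(r)\le\kappa g(r),\qquad g(p)+g(r)\le q(p)+q(r).$$

If $\mu_1<1$, the second relation forces $p=r=0$. Otherwise

$$(1-\kappa)g(r)\le(\mu_1-1)g(p)\le(\mu_1-1)\kappa g(r),$$

and $\mu_1\kappa<1$ again forces $r=p=0$. So $D$ annihilates a unit vector of $E$. This proves $\delta\le\nu$.

Now let $\Gamma=X_0$, $\nu\ge1$ and $\dim E=\nu$. Every continuous map $u:S^{\nu-1}\to\mathbb R^\nu$ has a point at which $u(d)$ and $u(-d)$ are linearly dependent. This is trivial for $\nu=1$. For $\nu\ge2$, independence at every point would make the maps $u(d)+u(-d)$ and $u(d)-u(-d)$ linearly homotopic in $\mathbb R^\nu\setminus\{0\}$. But the first map is even and has even degree, while the second is odd and has odd degree [13, §§2.2 and 2.B].

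Apply this to $u(d)=UP(t_nd)$ and pass to the limit, normalizing the coefficients of the dependence. We obtain (15) together with

$$r=\alpha h^++\beta h^-\in N,\qquad\alpha^2+\beta^2=1.$$

Put $p=-\beta h^++\alpha h^-$. Both $p$ and $r$ lie in $\Gamma$, and $Q_\lambda(p)+Q_\lambda(r)=Q_\lambda(h^+)+Q_\lambda(h^-)\ge0$. Using (16) in both orders gives

$$g(p)\le q(r)\le\kappa g(r)\le\kappa q(p)\le\kappa\mu_1g(p).$$

Hence $p=0$, and then $g(r)\le q(p)=0$. So $h^\pm=0$, and $\delta\le\nu-1$. ∎

We finish with examples showing that the results are sharp. In Examples 1, 2 and 4, $F$ is the identity and $C=G$ is a closed convex subset of $Y\times X$. Condition (2) then says that the projection of $G$ to $Y$ is a neighborhood of zero. The last coordinate of $x$ is denoted by $s$, and $\psi'(y,x)=-s$. Consequently

$$D=\{\xi\mid s+\langle\xi,y\rangle\ge0\text{ on }G\},$$

and $(A_\theta)$ reads $\psi(0,x)\le-\theta s$. We write $u_\pm=\max(\pm u,0)$.

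**Example 1** (the constants in Theorem 1). Let $0<\theta\le1/2$ and $\mu=1/\theta-1\ge1$. Take $\psi=u^2-s$ and define $G\subset\mathbb R^3$ by

$$\mu y+(1+\mu)u_-^2\le s,\qquad -y+(1+1/\mu)u_+^2\le s.$$

Adding these inequalities with weights $\theta$ and $1-\theta$ gives $\psi\le0$. Equality holds exactly when $y=u_+^2/\mu-u_-^2$ and $s=u^2$. So the optimal value is identically zero, and the maximizer is unique and continuous.

At $y=0$ we have $s\ge(1+1/\mu)u^2$, which is $(A_\theta)$. Here $D=[-\mu,1]$. The multiplier with $\xi_\lambda=-\mu$ cannot enter a stationary convex combination with weight greater than $\theta$. For $\mu=1$, the example shows that part b) fails at $\theta=1/2$.

**Example 2** (the bounds in the Corollary). Let $m_1\ge\dots\ge m_k>0$ be any numbers with $m_1m_k>1$. We construct a problem with a unique continuous maximizer for which $\mu_j=m_j$ for $j\le k$ and $\delta=\nu=k$.

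Choose $\mu$ with $\max(1,1/m_k)<\mu<m_1$. For $z=(a,b)\in\mathbb R\times\mathbb R^{k-1}$, with $b=(b_2,\dots,b_k)$, put

$$q_0(z)=\mu a^2+|b|^2,\qquad\Phi_0(z)=(a|a|-|b|^2,\ 2a_+b).$$

To a unit vector $\zeta=(c,\eta)\in\mathbb R\times\mathbb R^{k-1}$ assign

$$w(\zeta)=\begin{cases}\big(1-(1+\mu)|\eta|^2,\ (1+\mu)c\eta\big),&c\ge0,\\(-\mu,0),&c<0.\end{cases}$$

Then for all $z$

$$(1+\mu)\langle\zeta,z\rangle_+^2\le q_0(z)+\langle w(\zeta),\Phi_0(z)\rangle.\tag{17}$$

Indeed, the right side divided by $1+\mu$ is at least the following quantity, which in each case dominates $\langle\zeta,z\rangle_+^2$:

$$\begin{array}{ll}c^2a^2+2ca\langle\eta,b\rangle+|\eta|^2|b|^2&\text{if }c\ge0,\ a\ge0,\\ |\eta|^2|b|^2&\text{if }c\ge0,\ a<0,\\ |b|^2&\text{if }c<0,\ a\ge0,\\ |z|^2&\text{if }c<0,\ a<0.\end{array}$$

The map $\Phi_0$ sends a unit vector $(\cos\alpha,e\sin\alpha)$, where $|e|=1$ and $0\le\alpha\le\pi$, to $(\cos\alpha',e\sin\alpha')$ with $\alpha'=\min(2\alpha,\pi)$. Replace $\alpha'$ by $(1-\tau)\alpha'+\tau\alpha$, with $0<\tau<1$, and extend with positive homogeneity of degree two. This gives a homeomorphism $\Phi$ of $\mathbb R^k$ satisfying

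$$|\Phi(z)|=|z|^2,\qquad|\Phi(z)-\Phi_0(z)|\le\pi\tau|z|^2.$$

For $k=1$, simply take $\Phi=\Phi_0$. Fix a small $\varepsilon>0$. Since $w$ is bounded, for small $\tau$ inequality (17) remains true with $\Phi$ and $q_1=q_0+\varepsilon|z|^2$ in place of $\Phi_0$ and $q_0$.

Now let $x=(z,s)$ and

$$G=\operatorname{conv}\{(\Phi(z),z,q_1(z))\mid|z|\le1\},\qquad\psi=q_1(z)-s.$$

By strict convexity of $q_1$, we have $\psi\le0$ on $G$, with equality exactly at the generating points. For $|y|\le1$ the optimal value is therefore zero, and the unique maximizer has $z=\Phi^{-1}(y)$.

The convex inequality $(1+\mu)\langle\zeta,z\rangle_+^2\le s+\langle w(\zeta),y\rangle$ holds at the generating points, and hence on $G$. At $y=0$ it gives $s\ge(1+\mu)|z|^2$. For small $\varepsilon$, part b) of the Corollary thus applies with

$$g=(1-\varepsilon)a^2+(\mu-\varepsilon)|b|^2,\qquad q=m_1(1-\varepsilon)a^2+(\mu-\varepsilon)\sum_{j=2}^km_jb_j^2\ \ge\ q_1.$$

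These forms have $\mu_j=m_j$ for $j\le k$ and $\mu_j=0$ for $j>k$, so $\nu=k$.

Finally, $s\ge|y|$ on $G$. Hence $D$ contains the unit ball, and $\delta=k$. Since $\psi$ is linear along the $s$-axis, which has codimension $k$, the bounds in part a) of the Corollary and in Theorem 2 are attained too.

**Example 3** (the bound $\nu-1$ in Theorem 3). Let $k\ge2$ and $m_1\ge\dots\ge m_k>0$, with $m_1m_k\ge1$. Put $\mu=m_1$ and keep $z$ and $q_0$ as above. For $y\in\mathbb R^{k-1}$ take

$$\psi=q_0(z)-(1+\mu)s,\qquad F=zz^T-sI-\begin{pmatrix}0&y^T\\y&0\end{pmatrix},$$

and let $C$ be the cone of negative semidefinite matrices. Condition (2) holds. At $y=0$, feasibility gives $s\ge|z|^2$, so zero is a maximizer. The continuous response

$$a=|y|^{1/2},\qquad b=y/|y|^{1/2},\qquad s=|y|$$

is feasible and has $\psi=0$.

The multipliers are the positive semidefinite matrices of trace $1+\mu$. Moreover, $\Gamma=\{s=0\}$ and $Q_\lambda=q_0(z)-z^T\lambda z$. So (13) holds with

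$$g=a^2+\mu|b|^2,\qquad q=m_1a^2+\mu\sum_{j=2}^km_jb_j^2,$$

for which $\mu_j=m_j$ when $j\le k$, and $\nu=k$. The vector $\xi_\lambda$ is twice the off-diagonal part of the first column of $\lambda$. These vectors fill a neighborhood of zero, so $\delta=k-1=\nu-1$.

**Example 4** (the hypotheses of the Corollary). In part a), neither $\theta>0$ nor continuity of the response can be omitted. Let $Y=\mathbb R^l$, with $l$ arbitrary.

First take

$$\psi=u^2-s+|y|^2,\qquad G=\{u\ge0,\ s\ge u^2+u^4,\ s\ge y_i\text{ for all }i\}.$$

The unique maximizer is given by $s=u^2+u^4=\max(0,y_1,\dots,y_l)$ and is continuous. The optimal value is $|y|^2-u^4\ge0$. Here $k=1$, but $-D$ is the simplex spanned by zero and the coordinate vectors. So $\delta=l$, and the only stationary multiplier is a vertex of $\Lambda$.

Next, let $O_i$ be the closed orthants of $\mathbb R^l$, with sign vectors $v_i$, and assign to them distinct unit vectors $e_i\in\mathbb R^2$. Take $\psi=|z|^2-s$ with $z\in\mathbb R^2$. Let $G$ be the closed convex hull of the points

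$$\big(y,\ \|y\|_1^{1/2}e_i,\ \|y\|_1\big),\qquad y\in O_i.$$

These points have $\psi=0$ and supply a response satisfying (3).

There is $\gamma<1$ such that each unit vector $\zeta$ satisfies $\langle\zeta,e_j\rangle_+^2\le\gamma$ for all $j$ except possibly one index $i=i(\zeta)$. Choose $c>0$ with $(1+c)\gamma\le1-c$. Then

$$(1+c)\langle\zeta,z\rangle_+^2\le s+c\langle v_i,y\rangle$$

at the generating points, and hence on $G$. At $y=0$ this gives $s\ge(1+c)|z|^2$, which is $(A_\theta)$ with $\theta=c/(1+c)$. Since $s\ge\|y\|_1$ on $G$, we again have $\delta=l$, although $k=2$.
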